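# What Excitation Buys: Sharp Regret for Low-Memory Contextual Bandits under Cauchy Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

One-pass policies for linear contextual bandits store a vector in place of a covariance matrix, and rely on excitation of the contexts to make up the difference. We determine how much it makes up. Fix the number of arms, let the horizon $T\ge d^2$ be polynomial in the dimension $d$, and allow any memory between $\widetilde{\mathcal O}(d)$ and $d^{2-\epsilon}$ bits. If every context has conditional second moment at least $\mu I$, the minimax regret is $\widetilde\Theta(\min\{T^{3/4},(d/\mu)^{1/5}T^{3/5}\})$. Hence no second-moment floor, however large, yields square-root regret. If the contexts are smoothed by Gaussian noise of variance $\mu$, the minimax regret is $\widetilde\Theta(\min\{T^{3/4},(d/\mu)^{1/4}T^{1/2}\})$. Both rates are attained with a constant number of vectors per arm. The lower bounds apply to all randomized policies and use contexts that are independent across rounds. With $\widetilde{\mathcal O}(d^2)$ bits, regret $\widetilde{\mathcal O}(\sqrt{dT})$ needs no excitation. All results hold for Cauchy noise and for Gaussian noise.

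## 1 Introduction

A learner faces $K\ge2$ arms for $T$ rounds. At round $t$ it is shown a context $y_{k,t}\in\mathbb R^d$ for each arm, pulls an arm $k_t$, and receives

$$r_t=y_{k_t,t}^\top\theta_{k_t}+\xi_t .$$

The contexts and the unknown parameters $\theta_k$ lie in the unit ball, and the $\xi_t$ are independent standard Cauchy variables. Performance is measured by the location regret

$$R_{\rm loc}(T)=\sum_{t=1}^T\Big(\max_k y_{k,t}^\top\theta_k-y_{k_t,t}^\top\theta_{k_t}\Big).$$

Anonymous [2026] give two policies for this model. The first stores one vector per arm. Its regret has leading term $\widetilde{\mathcal O}(\sqrt{KT}/\mu)$, provided that the contexts it *plays* have conditional second moment at least $\mu I$. The second needs no excitation, stores a matrix per arm, and has regret $\widetilde{\mathcal O}(\sqrt{dK}\,T^{3/4})$.

Excitation thus serves as a substitute for memory, which raises two questions. A condition on played contexts depends on the policy, so which properties of the *environment* suffice? And what is the right dependence on $\mu$? We answer both for fixed $K$.

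| Contexts | $\widetilde{\mathcal O}(d)$ to $d^{2-\epsilon}$ bits | $\widetilde{\mathcal O}(d^2)$ bits |
|---|---|---|
| second moment at least $\mu I$ | $\widetilde\Theta(\min\{T^{3/4},(d/\mu)^{1/5}T^{3/5}\})$ | $\widetilde{\mathcal O}(\sqrt{dT})$ |
| smoothed with variance $\mu$ | $\widetilde\Theta(\min\{T^{3/4},(d/\mu)^{1/4}T^{1/2}\})$ | $\widetilde{\mathcal O}(\sqrt{dT})$ |

The contributions are the following.

- **A fourth-root law.** A linear-memory policy reduces the dependence on excitation from $1/\mu$ to $(d/\mu)^{1/4}$ (Theorem 1). If the contexts react to past rewards, it achieves $(d^2/\mu)^{1/4}$.
- **The exponent 3/5.** When only the offered contexts are exciting, the learner may have to pay for its exciting samples. Balancing this cost gives $T^{3/5}$ (Theorem 2).
- **Matching lower bounds.** Subquadratic memory improves neither rate (Theorem 3). The proof constructs a linearly labelled stream that remains unpredictable to a small-memory learner, even one that adaptively gathers order $d$ nats about the parameter (Proposition 2).

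### 1.1 Related work

Eigenvalue conditions on contexts underlie forced-sampling and greedy policies [Goldenshluger and Zeevi, 2013, Bastani et al., 2021] and computationally light policies [Bento et al., 2012, Korda et al., 2015, Ding et al., 2021]. Smoothed contexts were studied by Kannan et al. [2018] and Sivakumar et al. [2020], whose least-squares greedy policies have regret polynomial in $1/\mu$. Sketching saves memory when the contexts are nearly low rank [Kuzborskij et al., 2019]. None of these works proves a memory lower bound. Zhong et al. [2021] handle noise without a mean by pulling a fixed action repeatedly.

Quadratic memory barriers are known for solving a streamed linear system [Dagan et al., 2019] and for high-precision regression with isotropic Gaussian covariates [Sharan et al., 2019, OpenAI, 2026]. Related tradeoffs hold for optimization and feasibility oracles [Marsden et al., 2022, Blanchard, 2024, Menart et al., 2026, Yu and Blanchard, 2026]. The closest in method is Blanchard [2024], from whom we take the idea of nested hidden subspaces at geometric scales. Reusing one large random source at each level of a recursion goes back to Nisan and Zuckerman [1996]. Our resampling lemma is an information-theoretic relative of the orthogonal vector game of Marsden et al. [2022].

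We use the selection rule of Abe and Long [1999] and Foster and Rakhlin [2020]. The device of repeating a context over a block is also from Abe and Long. Keeping two estimates per arm follows Goldenshluger and Zeevi [2013]. Our forward estimator uses a standard covariance bound for constant-step gradient descent [cf. Bach and Moulines, 2013]. Our dual estimator is a one-column analogue of the decorrelation method of Deshpande et al. [2018]. Lemma 1 applies Fourier deconvolution [Stefanski and Carroll, 1990], and Lemma 2 follows the diversity argument of Kannan et al. [2018].

**Paper organization.** Section 2 defines the memory model and the assumptions, Section 3 describes the policies, and Section 4 states the results. Section 5 lists limitations. Appendices A and B contain the proofs.

## 2 Problem Setting

Let $\Pi$ be the Euclidean projection onto the unit ball. Let $\mathcal F_t$ record the first $t$ rounds, including the coins used by the policy. The notation $\widetilde{\mathcal O}$ hides numerical constants and powers of $\log T$. We assume

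$$T\ge\max\{K,d^2,4\},\qquad 0\le\mu\le 10^{-12}/(d+\log T).$$

No law on the unit ball has a second-moment floor above $1/d$, so the restriction on $\mu$ is mild. Constants are not optimized.

We use two properties of the noise. It is symmetric, with characteristic function $\phi\ge1/e$ on $[0,1]$. It also satisfies $\mathrm{KL}(u+\xi\,\|\,\xi)\le u^2/2$. For the Cauchy law, $\phi(\omega)=e^{-|\omega|}$ and the divergence is $\log(1+u^2/4)$ [Anonymous, 2026, Lemma 2]. The standard Gaussian law has both properties too.

An **$m$-bit policy** carries a state in $\{0,1\}^m$ between rounds. Its action is a measurable function of the round number, the state, the current contexts and a read-only random tape. Its next state is a function of these and the reward. It knows $K,d,T,\mu$, and its computation within a round is unrestricted.

**Assumption 1 (Offered excitation).** For all $k$ and $t$, $\mathbb E[y_{k,t}y_{k,t}^\top\mid\mathcal F_{t-1}]\succeq\mu I$.

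**Assumption 2 (Smoothed contexts).** For all $k$ and $t$, $y_{k,t}=\Pi(\bar y_{k,t}+\sqrt\mu\,g_{k,t})$. Here $\bar y_{k,t}$ is $\mathcal F_{t-1}$-measurable with norm at most $1/2$, and the $g_{k,t}$ are fresh independent standard Gaussian vectors.

Both assumptions concern the environment alone. The condition of Anonymous [2026], written with respect to the full history, also involves the policy:

$$\mathbb E\big[y_{k,t}y_{k,t}^\top\mathbf 1\{k_t=k\}\mid\mathcal F_{t-1}\big]\succeq\mu\,\Pr(k_t=k\mid\mathcal F_{t-1})\,I\quad\text{for all }k,t.\tag{1}$$

A context process is **reward-blind** if it generates contexts from past contexts, past actions and its own randomness, without seeing rewards. It may depend on the parameters $\theta_k$. Set

$$d_\star=d\ \text{ for reward-blind processes},\qquad d_\star=\min\{1/\mu,\,d^2\}\ \text{ otherwise}.$$

## 3 The Two-Speed Policy

**Reward transform.** Let $\delta=T^{-20}$, $q=\lceil10\log T\rceil$ and $B=1+2eq(1+\log q)$. Rewards enter only through

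$$\psi(r)=\binom{2q}{q}^{-1}\sum_{j=1}^q(-1)^{j+1}\binom{2q}{q+j}\frac{2q\sin(jr/q)}{j\,\phi(j/q)} .$$

This function is bounded and is an almost unbiased estimate of the location (Lemma 1).

**Estimators.** An estimator of length $n$ reads $n$ samples $(y_i,r_i)$ of one arm. The *forward* estimator starts from $w_0=0$, runs

$$w_i=w_{i-1}-\frac{\log T}{\mu n}\big(y_i^\top w_{i-1}-\psi(r_i)\big)y_i,$$

and outputs $\Pi(w_n)$.

The *dual* estimator cuts the stream into $d$ segments of length $n'=\lfloor n/d\rfloor$. On segment $p$, with the samples renumbered from $1$, it computes

$$h_0=0,\qquad h_i=(I-y_iy_i^\top)h_{i-1}+e_p,\qquad \bar w_p=\frac1{n'}\sum_{i=1}^{n'}(y_i^\top h_{i-1})\,\psi(r_i).$$

It outputs $\Pi(\bar w)$. Each reward gets a weight that is fixed before the reward is seen, so later contexts cannot bias its contribution.

We use the dual estimator when the process is not reward-blind and $d^2<1/\mu$, and the forward estimator otherwise. Put

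$$\Lambda=100B^2(d_\star/\mu)\log T .$$

If $n\le\Lambda/4$, either estimator simply outputs $0$.

**Acting.** Each arm also has an acting iterate $z_k$, updated by

$$z_k\leftarrow\Pi\big(z_k-\eta\,(y_{k,t}^\top z_k-\psi(r_t))\,y_{k,t}\big).\tag{2}$$

Given $\lambda>0$, arm $k$ is drawn with probability

$$p_k=\frac1{\nu-\lambda\,y_{k,t}^\top z_k},\tag{3}$$

where $\nu$ is the unique number for which all $p_k$ are positive and sum to one.

> **Algorithm 1 (Two-Speed).**
> Set $Q=6KB(1+\log_2T)\sqrt{\min\{T,\Lambda\}}$, $\lambda=\sqrt{KT/Q}$ and $S_j^2=\min\{4,2^{1-j}\Lambda\}$. Each arm starts in epoch $0$ with $z_k=0$. In epoch $j$ it runs a fresh estimator of length $2^j$. In each round:
> 1. Draw $k_t$ from (3), observe $r_t$, and toss a fair coin. Let $j$ be the epoch of arm $k_t$.
> 2. On heads, apply (2) to this arm with $\eta=S_j/(B2^{j/2})$.
> 3. On tails, give the sample to the arm's estimator. If the estimator is complete, replace $z_{k_t}$ by its output and move the arm to epoch $j+1$.

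> **Algorithm 2 (Explore first).**
> 1. If $\Lambda<T^{3/4}$, pull each arm $n=\lceil\Lambda^{1/5}T^{3/5}\rceil$ times on a fixed schedule. Set $z_k$ to the output of its estimator and put $S^2=\Lambda/n$. Otherwise set $n=0$, $z_k=0$ and $S=1$.
> 2. In each remaining round, draw $k_t$ from (3) and apply (2) to that arm. Use $\eta=S/(B\sqrt T)$, $Q=2KBS\sqrt T$ and $\lambda=\sqrt{KT/Q}$.

**Computational footprint.** Stored numbers are rounded toward zero to multiples of $\delta/\sqrt d$. This moves a vector by at most $\delta$ and preserves the unit ball. All stored numbers are polynomially bounded in $T$, so both algorithms use $\mathcal O(d\log T)$ bits per arm. The proofs account for the rounding.

## 4 Main Theoretical Results

**The template behind the rates.** If the parameters are known to within distance $S$, then (2) and (3) give regret about $\sqrt S\,T^{3/4}$. With $n$ exciting samples one can achieve $S^2\approx d/(\mu n)$. Under smoothing, every pull is exciting and $n\approx T$. Under Assumption 1, each exciting sample may cost a constant, so one minimizes $n+(d/(\mu n))^{1/4}T^{3/4}$ over $n$. The lower bounds show that a subquadratic-memory policy can make no better use of excitation.

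### 4.1 Guarantees in linear memory

**Lemma 1 (Linearized reward).** We have $\sup|\psi|\le B-1$, and $|\mathbb E\psi(u+\xi)-u|\le\delta$ for all $|u|\le1$.

**Proposition 1 (One-arm estimation).** Let $n\le T$, and let $(y_i,r_i)_{i\le n}$ be adapted to a filtration $(\mathcal G_i)$. Suppose that $r_i=y_i^\top\theta+\xi_i$, that $\xi_i$ is independent of $(\mathcal G_{i-1},y_i)$, and that $\mathbb E[y_iy_i^\top\mid\mathcal G_{i-1}]\succeq\mu I$. Then the output $\hat\theta$ satisfies

$$\mathbb E\|\hat\theta-\theta\|^2\le\min\{4,\Lambda/n\}$$

in each of the following cases:

- (a) the forward estimator with $d_\star=d$, if the sequence $(y_i)$ is independent of the sequence $(\xi_i)$;
- (b) the forward estimator with $d_\star=1/\mu$;
- (c) the dual estimator with $d_\star=d^2$.

**Lemma 2 (Smoothing survives selection).** Under Assumption 2, rule (3) with $\lambda\le T$ satisfies (1) with $\mu'=\mu/(5000\log T)$ in place of $\mu$.

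**Theorem 1 (Played excitation and smoothed contexts).** If the run of Algorithm 1 satisfies (1), then

$$\mathbb E R_{\rm loc}(T)=\widetilde{\mathcal O}\Big(K\min\big\{T^{3/4},\ (d_\star/\mu)^{1/4}T^{1/2}\big\}\Big).$$

The same bound holds under Assumption 2 when the algorithm is run with $\mu'$.

**Theorem 2 (Offered excitation).** Under Assumption 1, Algorithm 2 satisfies

$$\mathbb E R_{\rm loc}(T)=\widetilde{\mathcal O}\Big(K\min\big\{T^{3/4},\ (d_\star/\mu)^{1/5}T^{3/5}\big\}\Big).$$

Proofs are in Appendix A.

### 4.2 Lower bounds for subquadratic memory

Let $C=10^{12}$. For an integer $P\ge1$, consider the condition

$$m+d+\log^2T\le\frac{d^2}{CP^2T^{1/P}}.\tag{4}$$

**Theorem 3 (Memory lower bounds).** Under (4), the following hold for every $m$-bit policy.

(i) On some instance satisfying Assumption 1,

$$\mathbb ER_{\rm loc}(T)\ge(CP)^{-2P}\min\Big\{T^{3/4},\ \Big(\frac d{\mu\log T}\Big)^{1/5}T^{3/5}\Big\}.$$

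(ii) On some instance satisfying Assumption 2,

$$\mathbb ER_{\rm loc}(T)\ge(CP)^{-2P}\min\big\{T^{3/4},\ (d/\mu)^{1/4}T^{1/2}\big\}.$$

In both instances the contexts are independent across rounds and do not depend on the actions.

**Corollary 1 (Minimax rates).** Fix $K$, $A\ge2$ and $\epsilon\in(0,1)$. Let $d$ be large, let $d^2\le T\le d^A$, and let $m$ lie between the $\mathcal O(Kd\log T)$ bits of Section 3 and $d^{2-\epsilon}$. Then the minimax regret of $m$-bit policies over reward-blind instances is

$$\widetilde\Theta\big(\min\{T^{3/4},(d/\mu)^{1/5}T^{3/5}\}\big)\quad\text{under Assumption 1},$$

$$\widetilde\Theta\big(\min\{T^{3/4},(d/\mu)^{1/4}T^{1/2}\}\big)\quad\text{under Assumption 2},$$

with constants depending on $K,A,\epsilon$. For all large $T$, polynomial in $d$ or not, the lower bounds hold up to a factor $T^\epsilon$ whenever $d\le m\le d^2/(\log T)^{7/\epsilon}$.

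In particular, no policy with $d^{2-\epsilon}$ bits has regret $\mathrm{poly}(d,1/\mu,\log T)\sqrt T$ under Assumption 1. This is so even though the hard instance draws half of its rounds from one fixed exploratory law. The distinction between offered and played contexts therefore changes the exponent of $T$.

Theorem 3 rests on a statement about streams. A **reader** processes pairs $(x_s,a_s)$, $s\le N$, associated with a hidden vector $\vartheta$. After each pair it makes a fixed number of *probes*. A probe names a vector $u$, possibly zero, and returns $u^\top\vartheta+\xi$ with fresh noise. The reader then keeps only a state $\sigma_s\in\{0,1\}^m$. Its probes and its new state are deterministic functions of $s$, $\sigma_{s-1}$, $(x_s,a_s)$ and the answers received so far at step $s$. Its **cost** is $J=\mathbb E\sum(u^\top\vartheta)^2$, summed over all probes.

For a random vector or matrix $a$, write

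$$\mathsf D(a\mid V)=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(a\mid V)\,\|\,N(0,I)\big).$$

**Proposition 2 (A stream that resists probing).** Assume (4) and let $d\le n\le\sqrt T$. There are an integer $N$ with $\max\{n(CP)^{-3P},\,d/(576P)\}\le N\le n$, and random $\vartheta$ and $(x_s,a_s)_{s\le N}$, with the following properties.

1. Always $\|x_s\|\le1$ and $\|\vartheta\|^2\le n$. Also $\mathbb Ea_s^2=1$.
2. On an event $\mathcal E$ of probability at least $1-1/T$, $a_s=x_s^\top\vartheta$ for all $s$.
3. Every $m$-bit reader of cost $J$ satisfies

$$\frac1N\sum_{s=1}^N\mathsf D(a_s\mid x_s,\sigma_{s-1})\le\frac1{500}+\frac{5000PJ}d .$$

*Proof sketch.* A batch of labelled vectors is expanded into many batches by taking random linear combinations and adding large Gaussian pads orthogonal to $\vartheta$. This is repeated $P$ times. The pads are reused, so they fit in dimension $d$, but the reader cannot remember them. Resampling the labels of a batch many times shows that each level adds little predictability. The full proof is in Appendix B.

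### 4.3 Quadratic memory

**Proposition 3.** For arbitrary adaptive contexts, there is a policy with $\mathcal O(d^2\log T)$ bits per arm and $\mathbb ER_{\rm loc}(T)=\widetilde{\mathcal O}(K\sqrt{dT})$.

This follows from Lemma 1 and the online Newton step [Hazan et al., 2007]; see Appendix A.6. It shows that the rates in Corollary 1 are caused by the memory limit. It also shows that $T^{3/4}$ is not the minimax rate without such a limit, a point left open in Remark 6 of Anonymous [2026].

## 5 Limitations

The bounds match in $T$, $\mu$ and $d$, but we do not determine the dependence on $K$. When contexts react to rewards, a gap of at most $d^{1/4}$ remains, up to logarithms. Our guarantees are in expectation and require knowledge of $T$, $\mu$ and the noise law. The hard contexts are independent but not identically distributed, so we claim no lower bound for i.i.d. contexts. The constants are large, and we report no experiments.

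## A Upper-Bound Proofs

Write $\varepsilon_t=y_{k_t,t}^\top(z_{k_t}-\theta_{k_t})$ for the prediction error on the played arm.

### A.1 The reduction to prediction error

**Lemma 3.** Suppose that rule (3) is used with $\lambda=\sqrt{KT/Q}$ on a fixed set of rounds, and that $\mathbb E\sum\varepsilon_t^2\le Q$ over those rounds. Then their expected regret is at most $2\sqrt{KTQ}$.

*Proof.* Fix a round. Let $f_k$ be the true locations, $\hat f_k$ the predictions, $u_k=\hat f_k-f_k$, and $*$ an optimal arm. Since $\lambda\hat f_k=\nu-1/p_k$,

$$f_*-\sum_kp_kf_k=\frac{K-1/p_*}{\lambda}-u_*+\sum_kp_ku_k .$$

Use $-u_*\le1/(\lambda p_*)+\lambda p_*u_*^2/4$ and $u_k\le1/\lambda+\lambda u_k^2/4$. The right side is then at most $(K+1)/\lambda+(\lambda/2)\sum_kp_ku_k^2$. Summing over rounds gives $(K+1)T/\lambda+\lambda Q/2\le2\sqrt{KTQ}$. ∎

### A.2 Proof of Lemma 1

The binomial ratios are at most $1$, and $1/\phi\le e$ on $[0,1]$. Hence $|\psi|\le2eq\sum_{j\le q}1/j\le B-1$.

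Let $F(u)=\mathbb E\psi(u+\xi)$. By symmetry, $\mathbb E\sin(\omega(u+\xi))=\phi(\omega)\sin(\omega u)$. So $F(0)=0$ and

$$F'(u)=2\binom{2q}q^{-1}\sum_{j=1}^q(-1)^{j+1}\binom{2q}{q+j}\cos\frac{ju}q=1-\binom{2q}q^{-1}\big|1-e^{iu/q}\big|^{2q},$$

by the binomial theorem. For $|u|\le1$ this gives $|F'(u)-1|\le q^{-2q}\le\delta$. Integrating proves the claim. ∎

### A.3 Proof of Proposition 1

The output lies in the unit ball, so the bound $4$ is immediate. Assume $n>\Lambda/4$. The final projection only reduces the error.

By Lemma 1, $\psi(r_i)=y_i^\top\theta+\zeta_i+\beta_i$ with $|\beta_i|\le\delta$. Given $(\mathcal G_{i-1},y_i)$, the term $\zeta_i$ has mean zero and variance at most $B^2$. For $0<\eta\le1$ and $\|y\|\le1$,

$$(I-\eta yy^\top)^2\preceq I-\eta yy^\top.\tag{5}$$

**Forward estimator.** Here $\eta=\log T/(\mu n)$ lies in $[1/T,1]$. Put $A_i=I-\eta y_iy_i^\top$. Then $w_n-\theta=u_n+v_n+(\text{remainder})$, where

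$$u_0=-\theta,\quad u_i=A_iu_{i-1},\qquad v_0=0,\quad v_i=A_iv_{i-1}+\eta\zeta_iy_i .$$

The remainder comes from the $\beta_i$ and from rounding. Its norm is at most $2n\delta$, because $\|A_i\|\le1$. By (5) and excitation, $\mathbb E\|u_n\|^2\le(1-\eta\mu)^n\le1/T$.

In case (a), condition on all the $y_i$. The $\zeta_i$ are then independent and centered. If $\mathrm{Cov}(v_{i-1})\preceq\eta B^2I$, then (5) gives

$$\mathrm{Cov}(v_i)\preceq\eta B^2A_i^2+\eta^2B^2y_iy_i^\top\preceq\eta B^2I .$$

By induction, $\mathbb E\|v_n\|^2\le\eta B^2d$.

In case (b), $\mathbb E\|v_i\|^2\le(1-\eta\mu)\mathbb E\|v_{i-1}\|^2+\eta^2B^2$. Hence $\mathbb E\|v_n\|^2\le\eta B^2/\mu$.

In both cases the mean squared error is at most $9\eta B^2d_\star\le\Lambda/n$.

**Dual estimator.** Here $n'\ge n/(2d)$ and $\mu n'\ge1$. Consider segment $p$ without rounding, and put $\omega_i=y_i^\top h_{i-1}$. Since $\omega_iy_i=h_{i-1}+e_p-h_i$, the signal telescopes:

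$$\bar w_p-e_p^\top\theta=-\frac{h_{n'}^\top\theta}{n'}+\frac1{n'}\sum_i\omega_i\zeta_i+\frac1{n'}\sum_i\omega_i\beta_i .$$

By (5), $\|h_i\|_{L^2}\le\sqrt{1-\mu}\,\|h_{i-1}\|_{L^2}+1$. Hence $\|h_i\|_{L^2}\le2/\mu$. Also by (5),

$$\|h_i\|^2\le\|h_{i-1}\|^2-\omega_i^2+2\|h_{i-1}\|+1,$$

so $\mathbb E\sum_i\omega_i^2\le5n'/\mu$. The terms $\omega_i\zeta_i$ are martingale differences.

Since $\|h_i\|\le i$ and the recursion is nonexpansive, the $\beta_i$ and the rounding together change $\bar w_p$ by at most $3Bn\delta$. Therefore

$$\mathbb E(\bar w_p-e_p^\top\theta)^2\le3\Big(\frac4{(\mu n')^2}+\frac{5B^2}{\mu n'}+9B^2n^2\delta^2\Big)\le\frac{30B^2}{\mu n'} .$$

Summing over $p$ gives $60B^2d^2/(\mu n)\le\Lambda/n$. ∎

### A.4 Proof of Lemma 2

Fix $k$, $t$ and a unit vector $v$. Condition on $\mathcal F_{t-1}$ and on the contexts of the other arms. Write $y^\circ=\bar y+\sqrt\mu\,g$ and $y=\Pi(y^\circ)$. Gaussian concentration and the bound on $\mu$ give

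$$\Pr(y\ne y^\circ)\le\Pr\big(\|g\|>\sqrt d+\sqrt{8\log T}\big)\le T^{-4}.\tag{6}$$

Put $\rho=4\sqrt{\log T}$, and define the slab $L=\{x:|v^\top x|\le\sqrt\mu/(12\rho)\}$. Consider an event $H=\{w^\top g\ge a\}$ with $\|w\|=1$.

If $a>\sqrt{8\log T}$, then $\Pr(H)\le T^{-4}$. Otherwise, the standard bound on the Gaussian hazard rate shows that the density of $w^\top g$ given $H$ is at most $1+\max\{a,0\}\le\rho$. Given $H$, the variable $v^\top g$ is a linear combination of $w^\top g$ and an independent standard Gaussian. One of the two coefficients has absolute value at least $1/\sqrt2$. So the conditional density of $v^\top g$ is at most $\sqrt2\rho$. In either case,

$$\Pr(H,\ y^\circ\in L)\le\tfrac14\Pr(H)+T^{-4}.$$

Raising the prediction for arm $k$ raises $\nu$ in (3). This lowers the other probabilities and therefore raises $p_k$. So the superlevel sets of $p_k$, viewed as a function of the context, are half-spaces or trivial. Integrating the last display over these sets and using (6),

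$$\mathbb E[p_k\mathbf 1\{y\in L\}]\le\tfrac14\mathbb Ep_k+3T^{-4}\le\tfrac12\mathbb Ep_k .$$

The last step uses $p_k\ge1/(K+2\lambda)\ge1/(3T)$. Hence

$$\mathbb E[p_k(v^\top y)^2]\ge\frac{\mu\,\mathbb Ep_k}{288\rho^2}\ge\mu'\,\mathbb Ep_k.$$

Averaging over the other contexts gives (1). ∎

### A.5 Proofs of Theorems 1 and 2

**Tracking.** By Lemma 1, one rounded update (2) with $\eta\le1$ satisfies

$$\mathbb E\|z'-\theta\|^2\le\|z-\theta\|^2-2\eta\varepsilon_t^2+\eta^2B^2+8\delta,$$

where the expectation is over the current noise.

Suppose that $z$ starts with mean squared error at most $S^2\in[1/T,4]$. Suppose also that it receives at most $n\le T$ updates in expectation, with $\eta=S/(B\sqrt n)$. Then $8\delta\le\eta^2B^2$, and telescoping gives

$$\mathbb E\sum_{\text{updates}}\varepsilon_t^2\le\frac{S^2}{2\eta}+\eta B^2n=\tfrac32BS\sqrt n.\tag{7}$$

**Proof of Theorem 1.** For the analysis, continue the run after round $T$ with uniformly random arms and independent contexts uniform on the standard basis. Condition (1) continues to hold, and every epoch ends.

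Fix an arm $k$ and an epoch. Let $t_0$ be the last round before the epoch, and let $t_i$ be the round of the estimator's $i$-th sample. The event $\{t_i=t\}$ is the intersection of $\{t_{i-1}<t\le t_i\}\in\mathcal F_{t-1}$ with $\{k_t=k,\ \text{tails}\}$. Summing (1) over $t$ therefore gives

$$\mathbb E[y_{k,t_i}y_{k,t_i}^\top\mid\mathcal F_{t_{i-1}}]\succeq\mu I .$$

So Proposition 1 applies.

If the process is reward-blind, draw the noises of this estimator's samples in advance. They affect no action, and hence no context, until the epoch ends. The independence required in case (a) therefore holds.

It follows that epoch $j$ starts with mean squared error at most $S_j^2$. Its expected number of heads equals its number of tails, which is $2^j$. Only epochs with $2^j\le T$ meet the first $T$ rounds. Each coin is independent of the corresponding $\varepsilon_t$, so (7) gives

$$\mathbb E\sum_{t\le T}\varepsilon_t^2=2\,\mathbb E\sum_{t\le T,\ \text{heads}}\varepsilon_t^2\le3KB\sum_{j:\,2^j\le T}S_j2^{j/2}\le Q .$$

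Lemma 3 proves the first claim. Since $\lambda\le\sqrt T$, Lemma 2 gives the second. ∎

**Proof of Theorem 2.** If $Kn\ge T$, the bound is trivial. Otherwise the first phase costs at most $2Kn$. Its schedule is fixed, so Assumption 1 supplies the excitation needed in Proposition 1. For reward-blind processes, the contexts of this phase are independent of its noises.

Each $z_k$ thus starts with mean squared error at most $S^2\le1$. Apply (7) to each arm with at most $T$ updates, and then Lemma 3:

$$\mathbb ER_{\rm loc}(T)\le2Kn+3K\sqrt{BS}\,T^{3/4}.$$

If $\Lambda<T^{3/4}$, then $\sqrt S\le\Lambda^{1/5}T^{-3/20}$, and the bound is $\widetilde{\mathcal O}(K\Lambda^{1/5}T^{3/5})$. Otherwise it is $\widetilde{\mathcal O}(KT^{3/4})$. ∎

### A.6 Proof of Proposition 3

Each arm stores $z$ and $V$, initially $0$ and $I$. On a sample $(y,r)$, let $\tilde y$ be the rounded context and put $V'=V+\tilde y\tilde y^\top$. Project $z-V'^{-1}(y^\top z-\psi(r))y$ onto the unit ball in the $V'$-norm, and round the result to get $z'$. Expanding the square and using Lemma 1,

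$$\mathbb E\|z'-\theta\|_{V'}^2\le\|z-\theta\|_V^2-\varepsilon_t^2+B^2\tilde y^\top V'^{-1}\tilde y+\mathcal O(B^2T\delta).$$

Moreover,

$$\tilde y^\top V'^{-1}\tilde y=1-\frac{\det V}{\det V'}\le\log\frac{\det V'}{\det V},$$

and these terms sum to at most $d\log(1+T)$ per arm. So Lemma 3 applies with $Q=\mathcal O(KB^2d\log T)$. ∎

## B Lower-Bound Proofs

Auxiliary notation in this appendix is independent of Appendix A.

### B.1 The stream

**Parameters.** Put $c=10^{-8}$, $\beta=c/P^2$ and $\alpha=(d/n)^{1/P}$. If $\alpha\le\beta/2$, set $H=P$ and $b=\lfloor\beta/\alpha\rfloor\ge2$. Otherwise set $H=0$ and $b=1$. Let

$$l=\lfloor d/(288Pb)\rfloor,\qquad N=lb^{H+1}.$$

Condition (4) and $n\le\sqrt T$ give $d\ge10^6Pn^{1/P}\log T$. Since $b\le n^{1/P}$,

$$l\ge10\log T,\qquad \frac d{576P}\le bl\le\frac d{288P}.\tag{8}$$

In both cases $(\beta/2)^Pn/(576P)\le N\le n$. Together with $N\ge bl$, this gives the stated range of $N$.

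When $H=P$ we have $b\le\beta n^{1/P}$, so (4) and (8) also give

$$\beta l^2\ge\frac{d^2}{576^2c\,n^{2/P}}\ge CP^2(m+d),\qquad\text{and hence}\quad\beta l\ge1.\tag{9}$$

**The tree.** Layer $j\in\{0,\dots,H\}$ consists of the words $v\in[b]^{j+1}$. The children of $v$ are the words $vi$. Draw the following independently.

- *Pads* $G_{j,i}\in\mathbb R^{d\times l}$, for $0\le j\le H$ and $i\in[b]$, with independent $N(0,1)$ entries.
- *Top labels* $a_{(i)}\sim N(0,I_l)$, for $i\in[b]$, viewed as row vectors.
- *Mixers* $M_v\in\mathbb R^{l\times l}$, one for each node outside layer $0$, with independent $N(0,1/l)$ entries.

Let $\Omega$ denote all these variables. Set $X_{(i)}=G_{0,i}$. For a node $vi$ in layer $j\ge1$, set

$$X_{vi}=G_{j,i}+\sqrt\alpha\,X_vM_{vi},\qquad a_{vi}=a_vM_{vi}.$$

The stream lists the leaves in lexicographic order. Each column $x$ of a leaf matrix $X_v$ contributes the vector $\Pi(x/(3\sqrt d))$, labelled by the corresponding entry of $a_v$. By induction, every label has second moment $1$.

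**The hidden vector.** Let $\mathcal E_0$ be the event that both of the following hold:

- the concatenation of all pads has singular values in $[\sqrt d/2,\,3\sqrt d/2]$;
- the concatenated top labels have norm at most $2\sqrt{bl}$.

On $\mathcal E_0$, let $w$ be the least-norm solution of

$$w^\top G_{0,i}=a_{(i)},\qquad w^\top G_{j,i}=0\quad(j\ge1,\ i\in[b]),$$

and put $\vartheta=3\sqrt d\,\alpha^{-H/2}w$. Off $\mathcal E_0$, put $\vartheta=0$. Then $\|\vartheta\|^2\le144\,bl\,\alpha^{-H}\le n$. Note that $\vartheta$ does not depend on the mixers.

Let $\mathcal E$ be the event that $\mathcal E_0$ holds and all mixers have operator norm at most $3$. If $H>0$, then $3\sqrt\alpha\le1/2$. So on $\mathcal E$, induction gives $\|X_v\|\le3\sqrt d$ and $w^\top X_v=\alpha^{j/2}a_v$ in layer $j$. Thus the projection is inactive and $x_s^\top\vartheta=a_s$.

For a standard Gaussian $p\times p'$ matrix with $p'\le p$, each of the events

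$$s_{\max}>\sqrt p+\sqrt{p'}+t,\qquad s_{\min}<\sqrt p-\sqrt{p'}-t$$

has probability at most $e^{-t^2/2}$ [Davidson and Szarek, 2001]. The pads have at most $d/144$ columns in total, and there are at most $n$ mixers. With Gaussian concentration for the top labels, this gives $\Pr(\mathcal E^c)\le(3+n)e^{-l/2}\le1/T$. Parts 1 and 2 of Proposition 2 follow.

### B.2 Two information inequalities

We use the chain rules

$$\mathsf D(a\mid V,V')=\mathsf D(a\mid V)+I(a;V'\mid V),\qquad \mathsf D(a,a'\mid V)=\mathsf D(a\mid V)+\mathsf D(a'\mid V,a).$$

In particular, further conditioning can only increase $\mathsf D$. If $a$ has $p$ entries and $\mathbb E\|a\|^2=p$, then $\mathsf D(a)=\frac p2\log(2\pi e)-h(a)$, where $h$ is differential entropy.

**Lemma 4 (Masking).** For a node $vi$, let $Y=(X_{vi'},M_{vi'})_{i'<i}$. Then

$$I(M_{vi};X_{vi},Y)\le2dlb\alpha^2.$$

*Proof.* Let $\mathcal M$ be the mixers of $v$ and its ancestors. Given $\mathcal M$, the rows of $X_v$ are independent $N(0,\Sigma_v)$. Here $\Sigma_v=I$ in layer $0$, and $\Sigma_{vi}=I+\alpha M_{vi}^\top\Sigma_vM_{vi}$.

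For a fixed symmetric $\Sigma$ and a mixer $M$, Gaussian fourth moments give

$$\mathbb E\,\mathrm{tr}\big[(M^\top\Sigma M)^2\big]=(1+1/l)\,\mathrm{tr}(\Sigma^2)+(\mathrm{tr}\,\Sigma)^2/l\le3\,\mathrm{tr}(\Sigma^2).\tag{10}$$

Since $\alpha\le1/8$, induction with Minkowski's inequality yields $\mathbb E\,\mathrm{tr}(\Sigma_v^2)\le2l$.

Write $\Sigma=\Sigma_v$, $M=M_{vi}$ and $F=\sum_{i'<i}M_{vi'}M_{vi'}^\top$. The children's pads are independent of $X_v$. So, given $(Y,\mathcal M)$, the rows of $X_v$ are independent Gaussians with some mean matrix $\hat X$ and covariance $\Sigma'=(\Sigma^{-1}+\alpha F)^{-1}$.

We have $0\preceq\Sigma-\Sigma'\preceq\alpha\Sigma F\Sigma$. Also $F$ is independent of $\Sigma$, with mean $(i-1)I$. Hence

$$\mathbb E\|\hat XM\|_F^2=\mathbb E\|\hat X\|_F^2=d\,\mathbb E\,\mathrm{tr}(\Sigma-\Sigma')\le2\alpha dl(b-1).$$

Given $(M,Y,\mathcal M)$, the matrix $X_{vi}$ has mean $\sqrt\alpha\hat XM$ and independent Gaussian rows of covariance $I+\alpha M^\top\Sigma'M$. The Gaussian divergence formula, the bound $x-\log(1+x)\le x^2/2$ for $x\ge0$, and (10) give

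$$\mathsf D(X_{vi}\mid M,Y,\mathcal M)\le\frac\alpha2\,\mathbb E\|\hat XM\|_F^2+\frac{d\alpha^2}4\cdot6l\le2dlb\alpha^2 .$$

Finally, $M$ is independent of $(Y,\mathcal M)$. So $I(M;X_{vi},Y)\le I(M;X_{vi}\mid Y,\mathcal M)$, which is at most the left side of the last display. ∎

**Lemma 5 (Resampling).** Let $a\in\mathbb R^l$ be a random row vector with $\mathbb E\|a\|^2=l$. Let $M$ be a mixer independent of $(a,V)$. Suppose that $a$ and $(M,Z)$ are conditionally independent given $V$. Then for every integer $1\le q\le l/2-1$,

$$\mathsf D(aM\mid Z,a)\le\frac l{l-q-1}\Big(\mathsf D(a\mid V)+\sqrt{ql}+1+\log l\Big)+\frac{I(M;Z)}q .$$

*Proof.* Assume the right side is finite. Given $V$, draw the rows $a^1,\dots,a^q$ of a matrix $A$ independently from $\mathrm{Law}(a\mid V)$, and independently of $(M,Z)$. Each $(a^j,M,Z)$ has the law of $(a,M,Z)$, and $M$ is independent of $A$. The chain rules give

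$$q\,\mathsf D(aM\mid Z,a)\le\mathsf D(AM\mid Z,A)\le\mathsf D(AM\mid A)+I(M;Z\mid A).\tag{11}$$

Given $A$, the $l$ columns of $AM$ are independent $N(0,AA^\top/l)$. Since $\mathbb E\,\mathrm{tr}(AA^\top/l)=q$,

$$\mathsf D(AM\mid A)=lL,\qquad L:=-\tfrac12\mathbb E\log\det(AA^\top/l).\tag{12}$$

By the Markov chain $A-V-(M,Z)$,

$$I(M;Z\mid A)\le I(M;Z)+I(M;A\mid Z)\le I(M;Z)+I(A;V).\tag{13}$$

It remains to bound $L$. The matrix $A$ has a density, because $\mathsf D(A)\le q\,\mathsf D(a\mid V)<\infty$. Let $\varrho_j$ be the distance from $a^j$ to the span of the earlier rows. Then $L=\sum_jL_j$, where $L_j=-\frac12\mathbb E\log(\varrho_j^2/l)$. Jensen's inequality gives $L_j\ge0$.

Split $a^j$ into its component in that span, of dimension $p=j-1$, and its orthogonal component, of dimension $p'=l-p$. Both have second moment at most $l$. We bound the entropy of each by a cross-entropy. For the first, absent when $p=0$, use $N(0,(l/p)I_p)$. For the second, use the probability density

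$$\frac{\Gamma(p'/2)}{l\,\pi^{p'/2}}\,\|x\|^{2-p'}e^{-\|x\|^2/l}\qquad\text{on }\mathbb R^{p'}.$$

With $\Gamma(x)\ge(x/e)^x/x$, this yields

$$h(a^j\mid a^1,\dots,a^{j-1})\le\frac p2\log\frac{2\pi el}p+\frac{p'}2\log\frac{2\pi el}{p'}+1+\log l-(p'-2)L_j .$$

The first two terms sum to $\frac l2\log(2\pi e)+\frac l2h_2(p/l)$, where $h_2$ is the binary entropy and $h_2(x)\le2\sqrt x$. Also $p'-2\ge l-q-1$. Summing over $j$,

$$(l-q-1)L\le\mathsf D(A)+q\big(\sqrt{ql}+1+\log l\big).\tag{14}$$

Insert (12)–(14) into (11), and use $\mathsf D(A)+I(A;V)=q\,\mathsf D(a\mid V)$. ∎

### B.3 Proof of Proposition 2, part 3

**Information from probes.** Let $O$ be the answers to a fixed run of consecutive probes, and let $J_O$ be the expected cost of those probes. Given $\Omega$ and all earlier answers, the expected divergence of $O$ from pure noise is at most $J_O$, by the chain rule. Convexity of divergence then gives

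$$I(U;O\mid U')\le J_O\tag{15}$$

whenever $U$ and $U'$ are functions of $\Omega$ and the earlier answers.

For a node $v$ in layer $j$, define:

- $\sigma_v$, the reader's state just before the first pair below $v$;
- $J_v$, the expected cost of the probes made at pairs below $v$;
- $W_j$, the pads of all layers greater than $j$.

Put

$$\kappa_v=\mathsf D(a_v\mid X_v,\sigma_v,W_j),$$

and let $\eta_j$ be the average of $\kappa_v/l$ over layer $j$.

**The top layer.** Let $U$ consist of all pads and mixers, and let $O$ be all the answers. The state $\sigma_{(i)}$ is a function of $U$, $O$ and the earlier top labels. By the chain rules and (15),

$$\sum_i\kappa_{(i)}\le\mathsf D(a_{(1)},\dots,a_{(b)}\mid U,O)=I(a_{(1)},\dots,a_{(b)};O\mid U)\le J .$$

So $\eta_0\le J/(bl)$.

**One step down.** Suppose $H=P$. Put $q=\lceil\beta l\rceil$ and $\rho=l/(l-q-1)$. By (9), $q\le2\beta l$ and $\rho^P\le(1-3\beta)^{-P}\le2$.

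Fix $vi$ in layer $j\ge1$. With $Y$ as in Lemma 4, set

$$V=(X_v,\sigma_v,W_{j-1}),\qquad Z=(X_{vi},Y,\sigma_v,W_j),\qquad M=M_{vi}.$$

The mixers strictly below $v$ are independent of $(a_v,V)$, because neither the earlier pairs nor $\vartheta$ depend on them. The pair $(M,Z)$ is a function of $V$ and the mixers of the children of $v$. So Lemma 5 applies with $a=a_v$.

The pads $W_j$ are independent of $(M,X_{vi},Y)$, and $\sigma_v$ has entropy at most $m$. Lemma 4 therefore gives

$$I(M;Z)\le2dlb\alpha^2+m .$$

Now let $U$ be the mixers strictly below the siblings $vi'$ with $i'<i$. Let $O$ be the answers received while those siblings are read. The state $\sigma_{vi}$ is a function of $(Z,a_v,U,O)$, and $U$ is independent of $(Z,a_v,M)$. By (15),

$$\kappa_{vi}\le\mathsf D(a_vM\mid Z,a_v,U,O)\le\mathsf D(a_vM\mid Z,a_v)+J_v .$$

Layer $j-1$ has $b^j$ nodes, whose costs sum to $J$. Applying Lemma 5 and averaging,

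$$\eta_j\le\rho\,\eta_{j-1}+\varepsilon_0+\frac J{b^jl},\qquad\varepsilon_0=2\sqrt{\frac ql}+\frac{2(1+\log l)}l+\frac{2db\alpha^2}q+\frac m{ql}.$$

Use $b\alpha\le\beta$, the bounds (8) and (9), and $1+\log l\le2\sqrt l$. The four terms give

$$P\varepsilon_0\le2\sqrt{2c}+4\sqrt c+1152c+1/C\le10^{-3}.$$

Since $b\ge2$ and $\rho^P\le2$, iterating the recursion yields

$$\eta_H\le\frac1{500}+\frac{6J}{bl}.$$

This bound also holds when $H=0$.

**The leaves.** Let $O_v$ be the answers received within a leaf $v$. For a pair $s$ of that leaf, $(x_s,\sigma_{s-1})$ is a function of $(X_v,\sigma_v,O_v)$ and the earlier labels of the leaf. The chain rules and (15) give

$$\sum_{s\text{ in }v}\mathsf D(a_s\mid x_s,\sigma_{s-1})\le\mathsf D(a_v\mid X_v,\sigma_v,O_v)\le\kappa_v+J_v .$$

The average over all $s$ is therefore at most $\eta_H+J/N\le1/500+7J/(bl)$. By (8), this proves part 3. ∎

### B.4 Proof of Theorem 3

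For parts (i) and (ii) respectively, take

$$n=\min\Big\{\sqrt T,\ \Big(\frac d{\mu\log T}\Big)^{2/5}T^{1/5}\Big\},\qquad n=\min\big\{\sqrt T,\ \sqrt{d/\mu}\big\}.$$

The standing assumptions give $d\le n\le\sqrt T$. In both parts, the bound to be proved is $(CP)^{-2P}\sqrt{nT}$. Note that (4) forces $T\ge d\ge C$.

**The instances.** Draw the stream of Proposition 2, and set

$$\tau=\lfloor T/N\rfloor,\qquad\Delta^2=\frac{cN}{PT},\qquad\theta_1=2\Delta\vartheta,\qquad S^2=4\Delta^2n .$$

Then $\|\theta_1\|^2\le S^2\le4cn^2/(PT)\le1$.

Split the first $N\tau\ge T/2$ rounds into $N$ blocks of length $\tau$. Any remaining rounds use the context law of the last block, and we ignore their regret. In round $t$ of block $s$, arm $1$ has context

$$y_{1,t}=\chi_tx_s/2+u_t,$$

with the following choices.

(i) The $\chi_t$ are independent fair bits, and $u_t=(1-\chi_t)\sqrt{2\mu}\,g_t$ with $g_t$ independent and uniform on $\{\pm1\}^d$. Every other arm has parameter $e_1$ and context $(1-\chi_t)e_1/2+u_t$.

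(ii) Here $\chi_t=1$ and $u_t=\Pi(x_s/2+\sqrt\mu\,g_t)-x_s/2$, with $g_t$ independent standard Gaussian vectors. Every other arm has parameter $0$ and an independent smoothed context centered at $0$.

For each fixed $\Omega$, these are instances satisfying Assumptions 1 and 2 respectively, with contexts independent across rounds. On $\mathcal E$, arm $1$ has location $\chi_t\Delta a_s+u_t^\top\theta_1$. When $\chi_t=1$, all other arms have location $0$.

**The policy as a reader.** Let $\omega$ collect the policy's random tape, the $\chi_t$ and all context perturbations. It is independent of $\Omega$.

For fixed $\omega$, a reader that receives $(x_s,a_s)$ simulates block $s$ as follows. In each round it probes with $2\Delta u_t\mathbf 1\{k_t=1\}$. If $k_t=1$, it forms the reward by adding $\chi_t\Delta a_s$ to the answer. Otherwise it adds the known location of arm $k_t$. Between blocks it keeps only the policy's state.

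On $\mathcal E$ this simulation is exact. Its cost, averaged over $\omega$, is

$$J=\mathbb E\sum_t\mathbf 1\{k_t=1\}(u_t^\top\theta_1)^2 .$$

**The cost is small.** We show that we may assume

$$J\le10^{-6}d/P,\qquad\mathbb E\sum_t\chi_t|u_t^\top\theta_1|\le0.005\,\Delta T.\tag{16}$$

*Part (ii).* By (6), $\mathbb E(u_t^\top\theta_1)^2\le\bar\mu S^2$, where $\bar\mu=\mu+3T^{-4}$. Since $\bar\mu n^2\le2d$, we get $J\le8cd/P$. Also

$$\bar\mu n\le\sqrt{\mu d}+3T^{-3}\le2\cdot10^{-6}.$$

Hence $\mathbb E|u_t^\top\theta_1|\le2\Delta\sqrt{\bar\mu n}\le0.005\Delta$.

*Part (i).* The second sum in (16) vanishes. If the policy has expected regret above $\sqrt{nT}$ on one of the instances, we are done, so assume it does not.

Since $\|u_t\|\le1/8$, each pull of arm $1$ with $\chi_t=0$ incurs regret at least $1/4$. The expected number of such pulls in the simulation is therefore at most $4\sqrt{nT}+T\Pr(\mathcal E^c)\le4\sqrt{nT}+1$.

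If $\mu=0$, then $J=0$. Otherwise put $v=2\mu S^2$. Hoeffding's inequality gives $\Pr((u_t^\top\theta_1)^2>x)\le2e^{-x/(2v)}$. So the expected excess of $(u_t^\top\theta_1)^2$ over $2v\log T$ is at most $4v/T$. Thus

$$J\le2v\log T\,(4\sqrt{nT}+1)+4v\le10v\sqrt{nT}\log T\le\frac{80c}P\cdot\frac{\mu n^{5/2}\log T}{\sqrt T}\le\frac{80cd}P .$$

This establishes (16) in both parts.

**Small cost forces mistakes.** Fix $\omega$ and a block $s$. Compare the law of $(a_s,x_s,\sigma_{s-1},\text{rewards in block }s)$ with the following reference law:

- $(x_s,\sigma_{s-1})$ keeps its distribution;
- $a_s$ is an independent standard Gaussian;
- arm $1$ returns pure noise, and the other arms are unchanged.

Let $J_{s,\omega}$ be the expected cost of this block. By the chain rule and convexity, the divergence of the true law from the reference law is at most

$$\kappa_{s,\omega}:=\mathsf D(a_s\mid x_s,\sigma_{s-1})+\tau\Delta^2+J_{s,\omega}.$$

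Apply Proposition 2 for each $\omega$, and use (16) and $N\ge d/(576P)$. The average of $\kappa_{s,\omega}$ over $s$ and $\omega$ is at most

$$\frac1{500}+\frac{5000PJ}d+c+\frac JN\le0.008 .$$

For a round $t$ in block $s$, define the mistake event

$$F_t=\{a_s\ge\tfrac12,\ k_t\ne1\}\cup\{a_s\le-\tfrac12,\ k_t=1\}.$$

Under the reference law, $k_t$ is independent of $a_s$. So $F_t$ has probability $\Pr(N(0,1)\ge\frac12)>0.3$. By Pinsker's inequality, its true probability given $\omega$ is at least $0.3-\sqrt{\kappa_{s,\omega}/2}$.

Since $\mathbb E\chi_t\ge1/2$, Jensen's inequality gives

$$\mathbb E\sum_t\chi_t\mathbf 1_{F_t}\ge N\tau\big(0.15-\sqrt{0.004}\big)\ge0.04\,T .$$

On $\mathcal E\cap F_t$, a round with $\chi_t=1$ has regret at least $\Delta/2-|u_t^\top\theta_1|$. Using $\Pr(\mathcal E^c)\le1/T$ and (16),

$$\mathbb E[\mathbf 1_{\mathcal E}R_{\rm loc}(T)]\ge\frac\Delta2(0.04T-1)-0.005\Delta T\ge0.01\Delta T .$$

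Finally,

$$0.01\Delta T=10^{-6}\sqrt{NT/P}\ge(CP)^{-2P}\sqrt{nT}.$$

Some $\Omega\in\mathcal E$ therefore gives an instance with at least this expected regret. ∎

### B.5 Proof of Corollary 1

The upper bounds are Theorems 1 and 2 with $d_\star=d$.

For $T\le d^A$ and $m\le d^{2-\epsilon}$, take $P=\lceil2A/\epsilon\rceil$. Then $T^{1/P}\le d^{\epsilon/2}$, so (4) holds for large $d$, and $(CP)^{-2P}$ is a constant.

For the last claim, take $P=\lfloor\epsilon\log T/(3\log\log T)\rfloor$. For large $T$,

$$(CP)^{2P}\le T^{2\epsilon/3},\qquad CP^2T^{1/P}\le(\log T)^{2+4/\epsilon}.$$

The hypothesis $d\le m\le d^2/(\log T)^{7/\epsilon}$ gives $m+d+\log^2T\le3m$, so (4) holds. Theorem 3 completes the proof. ∎
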